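# The Price of Frozen Task Weights: Optimal Round Complexity of Federated Hypervolume Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated multi-objective methods run many local steps with fixed task weights. FedHV further reduces communication by computing these weights from $m$ loss values instead of $m$ task gradients. We determine what these two choices cost. Consider nonnegative $L$-smooth losses whose reference slacks are bounded below, $K$ local steps per round, and second-order client dissimilarity $\delta$. The optimal number of rounds for finding an $\epsilon$-stationary point of the per-task log-hypervolume is

$$
\Theta\!\left(\frac{L}{K\epsilon^{2}}+\frac{\delta}{\epsilon^{2}}+\frac{L^{3/4}}{\epsilon^{3/2}}\right),
$$

with constants independent of $m$ and of the dimension $d$. A deterministic protocol attains this bound with $O(d+m)$ scalars per client per round, and it tolerates inexact reports and gradients. The lower bound covers all randomized frozen-weight protocols, even those that exchange full task Jacobians. Its last term persists with two tasks, identical clients, and arbitrarily many local steps. Finally, the slack condition cannot be weakened to a constant initial margin, since the number of rounds can then be exponential in $m$.

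## 1 Introduction

In federated learning, synchronization is expensive, so clients take many optimization steps between exchanges. Task-wise federated multi-objective optimization (FedMOO) adds a difficulty: the correct trade-off among tasks changes as the model moves. FSMGDA, FedCMOO, and FedHV all hold the task weights of each local trajectory fixed until the next exchange (Yang et al., 2023; Askin et al., 2025; Dehghanpour et al., 2026).

The first two methods choose weights from task-gradient geometry. FedHV sets each weight inversely proportional to the gap between a reported loss and a reference loss. Dehghanpour et al. (2026) prove that it approaches a stationary point of the log-hypervolume, provided these gaps remain bounded below. Their analysis caps the effective step of an entire round. Even with exact reports and identical clients, it therefore gives no better than $\epsilon^{-2}$ rounds, whatever the number of local steps. This leaves three questions. Can local steps with frozen weights save rounds? Would task gradients save more? Is the slack condition necessary?

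The answers to the first two depend on the error caused by freezing. Over a displacement $u$, the gradient error is $Su+O(\|u\|^2)$, where the matrix $S$ describes how the weights react to the model. A protocol that knows $S$ can travel a distance of order $\sqrt\epsilon$ per round and gain $\epsilon^{3/2}$ in the objective. Forming $S$ requires all task gradients. However, $S$ varies slowly in *trace norm*, uniformly in $m$ and $d$. We use this fact to track it with a constant amortized number of FedHV rounds.

**Contributions.**

- **Protocol.** We introduce **C-FedHV**, which adds a learned low-rank correction to the frozen local loss. It keeps the $O(d+m)$ message size. Its round count falls linearly in $K$ up to $K\asymp\min\{L/\delta,(L/\epsilon^2)^{1/4}\}$.
- **Lower bound.** No frozen-weight protocol improves on this count by more than a constant factor, regardless of message size or randomization. In the minimax sense, loss values are as useful as task geometry.
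- **Reference condition.** With every initial slack at least $0.4$ but no further slack bound, stationarity can require $e^{\Omega(m)}$ rounds.

## 2 Related Work

**Federated multi-objective optimization.** The inverse-slack rule is due to Miranda and Von Zuben (2016), and FedHV is the closest earlier protocol. When accuracy is measured by an unsquared gradient norm, the stochastic analyses of FSMGDA, FedCMOO, and FedHV give $O(\epsilon^{-4})$ rounds. Zhao et al. (2026) obtain $O(\epsilon^{-3})$ for Pareto stationarity through variance reduction. Oracle bounds for nonconvex minimax problems, such as those of Pan et al. (2026), count individual queries and allow the weights to change at each one.

**Local steps for one objective.** Our linear drift correction follows SCAFFOLD (Karimireddy et al., 2020). The terms $L/(K\epsilon^2)$ and $\delta/\epsilon^2$ are known for one objective (Patel et al., 2022). We include their short proofs for completeness, using random hidden directions (Carmon et al., 2020) and a chain split between two clients (Arjevani and Shamir, 2015). The third term, and its independence of $m$, are the new part of the rate.

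**Curvature corrections.** Freezing multipliers while linearizing constraints goes back to Robinson (1972). The exponent $3/2$ is familiar from cubic regularization (Nesterov and Polyak, 2006), which assumes Lipschitz Hessians; we assume only Lipschitz gradients. Lazy and quasi-Newton methods for nonconvex problems reuse curvature at the cost of additional dimension- or problem-dependent factors (Doikov et al., 2023; Jiang et al., 2025; Mokhtari and Patitucci, 2026).

Our matrix update is a two-secant Powell-symmetric-Broyden update (Schnabel, 1983). The principle that every iteration either progresses or improves a matrix estimate appears in Karmarkar et al. (2026), with a Frobenius potential. Rodomanov and Nesterov (2021) use trace potentials for semidefinite errors. We use the trace norm of an indefinite, drifting error.

## 3 C-FedHV

### 3.1 Task-wise objective

There are $N$ clients and $m\ge2$ tasks, with global losses $f_i=N^{-1}\sum_k f_i^{(k)}$ on $\mathbb R^d$. Dividing each loss by its reference changes the log-hypervolume by a constant, so we take all references to be $1$. Write $s_i=1-f_i$ for the slacks. Where they are all positive, define

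$$
\Phi=-\sum_{i=1}^m\log s_i,\qquad \phi=\frac{\Phi}{m},\qquad v_i=\frac1{m s_i}.
$$

Then $\nabla\phi=\sum_i v_i\nabla f_i$, and $v$ is the FedHV weight vector up to scale. A point is **$\epsilon$-stationary** if its slacks are positive and $\|\nabla\phi\|\le\epsilon$.

### 3.2 Frozen-weight protocols

In each round, the server starts at most $P$ *trajectories*, where $P$ is any fixed finite number. Each trajectory has one client $k$ and one weight vector $w\in\mathbb R^m$, and it knows everything observed in earlier rounds.

A trajectory makes at most $K\ge1$ adaptive queries. A query at $\theta$ returns

$$
\bigl(f_1^{(k)}(\theta),\dots,f_m^{(k)}(\theta)\bigr)
\quad\text{and}\quad
\sum_i w_i\nabla f_i^{(k)}(\theta).
$$

The trajectory then chooses one further point and receives its client's losses and full Jacobian there. Trajectories share their observations only when the round ends. Computation, randomization, and message size are unrestricted. This class contains FSMGDA, FedCMOO, and FedHV, if each synchronization stage is counted as a round.

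We call a protocol **low-overhead** if it uses one weight vector per round, runs at most one trajectory per client, never uses Jacobians, and exchanges $O(d+m)$ scalars per client per round.

### 3.3 Federated protocol

We describe C-FedHV in units with $L=1$. Rescaling $\theta$ achieves this and replaces $(\epsilon,\delta)$ by $(\epsilon/\sqrt L,\delta/L)$. Let $\rho$ be the slack bound of Section 4.1 and let $c=c(\rho)>0$ be small. With $1/0=\infty$, set

$$
K_\star=\min\{K,\lceil1/\delta\rceil,\lceil\epsilon^{-1/2}\rceil\},\qquad
\gamma=c\epsilon,\qquad h=K_\star\gamma,\qquad \lambda=\epsilon/h .
$$

The server and client 1 maintain a model $x$, initially $\theta^0$, and a symmetric matrix $\widehat S$. An *epoch* consists of $\lceil1/h\rceil$ iterations and begins by setting $\widehat S=0$.

**Algorithm 1: one iteration of C-FedHV.**

1. **Weights.** Collect loss reports $\widehat f_i$ at $x$ and set
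$$\widehat v_i=\frac1{m\max\{1-\widehat f_i,\rho/2\}},\qquad \Lambda=\sum_i\widehat v_if_i^{(1)},\qquad R=\phi-\Lambda .$$
An estimate $\mathsf g(y)$ of $\nabla R(y)$ at any point $y$ costs two rounds. The first collects reports at $y$ and client 1's gradient $\nabla\Lambda(y)$. The second uses the weights formed from these reports to estimate $\nabla\phi(y)$. Compute $b=\mathsf g(x)$.

2. **Local training.** Client 1 starts at $u=0$ with the objective
$$M(u)=\Lambda(x+u)+\langle b,u\rangle+\tfrac12u^\top\widehat Su .$$
It repeats the following $K_\star$ times. Estimate $\nabla M(u)$ by $g$. If $\|g\|\le\epsilon/2$, stop early. Otherwise set $u\leftarrow u-\gamma g/\|g\|$.

3. **Test.** For a unit vector $q$, define the probe
$$\mathsf y(q)=\frac{\mathsf g(x+hq)-b}{h}-\widehat Sq .$$
Evaluate it at $q=u/\|u\|$, or at any unit vector if $u=0$.

4. **Acceptance.** If $\|\mathsf y(q)\|\le\lambda/10$, output $x+u$ when local training stopped early, and set $x\leftarrow x+u$ when it did not.

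5. **Rejection.** If $\|\mathsf y(q)\|>\lambda/10$, keep $x$. Extend $q$ to an orthonormal basis $Q$ of $\operatorname{span}\{q,\mathsf y(q)\}$. Let $Y$ contain the probes of the at most two columns of $Q$, and set
$$\widehat S\leftarrow\widehat S+YQ^\top+QY^\top-\tfrac12Q(Q^\top Y+Y^\top Q)Q^\top.\tag{1}$$

An iteration takes at most eight rounds. Update (1) is transmitted as at most four vectors, so the protocol is low-overhead. The proof also shows that $\widehat S$ always has rank $O(K_\star)$.

## 4 Theoretical Guarantees

### 4.1 Assumptions and main result

**Standing assumptions.** Every $f_i^{(k)}$ is nonnegative and $L$-smooth. Every difference $f_i^{(k)}-f_i$ is $\delta$-smooth, where $0\le\delta\le2L$. The value $\delta=2L$ permits arbitrary heterogeneity.

**Reference-domain condition.** The initial slacks are positive, and every slack is at least $\rho$ on

$$
\mathcal D=\{\theta:\ \min_i s_i(\theta)>0,\ \phi(\theta)\le\phi(\theta^0)\}.
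$$

This is a condition on the problem rather than on the iterates. Since slacks are at most $1$, it always holds with $\rho=e^{-\Phi(\theta^0)}$, the slack floor of Dehghanpour et al. (2026).

**Theorem 4.1 (Optimal round complexity).** *There is an absolute constant $c_0>0$ such that the following holds. Let $m\ge2$, $0<\rho\le1/10$, and $0<\epsilon\le c_0\sqrt L$, and put*

$$
T_\star=\frac{L}{K\epsilon^2}+\frac{\delta}{\epsilon^2}+\frac{L^{3/4}}{\epsilon^{3/2}}.
$$

*(a) On every instance satisfying the assumptions, C-FedHV returns an $\epsilon$-stationary point within $C(\rho)T_\star$ rounds. All slacks are at least $\rho/2$ at every queried point. These conclusions remain valid if each aggregated report has mean absolute error at most $c(\rho)\epsilon/\sqrt L$ over the tasks, and each gradient estimate with weights $w$ has error at most $c(\rho)\epsilon\|w\|_1$.*

*(b) For every randomized frozen-weight protocol using at most $c_0T_\star$ rounds, there is a two-client instance satisfying the assumptions on which its output is $\epsilon$-stationary with probability less than $1/2$. This holds with exact observations. For the third term of $T_\star$, the clients can be identical.*

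The first two terms reflect limited local computation and client drift. The third is caused by freezing alone. Identical clients that were allowed to reweight locally could solve the problem in one round, given enough local steps.

**Corollary 4.2 (Sampled clients and data).** *Suppose a sample from a uniformly random client gives unbiased estimates of each $\nabla f_i$ and $f_i$, with variances at most $\sigma^2$ and $\sigma_{\rm rep}^2$. Suppose client 1's own stochastic gradients are also unbiased with variance at most $\sigma^2$. Then Theorem 4.1(a) holds with probability at least $1-p$. The protocol forms $O_\rho(L/\epsilon^2)$ estimates, each from*

$$
O_\rho\!\left(\Bigl(1+\frac{\sigma^2+L\sigma_{\rm rep}^2}{\epsilon^2}\Bigr)\log\frac{L}{\epsilon^2p}\right)
$$

*samples.*

The proof of part (a) charges each rejection to a decrease in the trace-norm error of $\widehat S$. Each move increases that error by only $O(h)$. For part (b), we build a chain of $\epsilon^{-3/2}$ hidden directions. Each direction is mixed with a larger decoy that cancels only near one particular weighting, and consecutive stages require different weightings. A frozen trajectory therefore cannot cross two new stages. Appendix A gives the complete proofs.

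### 4.2 Relation to Pareto stationarity

Since $\sum_iv_i\ge1$, normalizing $v$ gives a convex combination of task gradients with norm at most $\|\nabla\phi\|$. The output of C-FedHV therefore has Pareto-stationarity residual at most $\epsilon$, and it meets every reference. The lower bound concerns hypervolume stationarity, which also prescribes the trade-off among tasks.

### 4.3 Necessity of slack control

Calibration can provide a margin at the initial model. Such a margin does not suffice for a polynomial guarantee.

**Proposition 4.3 (Exponential cost without a slack bound).** *There are absolute constants $c_1,m_0>0$ such that the following holds for $m\ge m_0$, $0<\eta\le c_1$, and every $K$. Any randomized frozen-weight protocol needs at least $c_1e^{m/16}/\eta^2$ rounds to find, with probability at least $1/2$, a point with positive slacks and $\|\nabla\Phi\|\le\eta$. The hard instance has two clients, nonnegative $1$-smooth losses, and initial slacks at least $0.4$.*

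## 5 Discussion

For log-hypervolume optimization, loss reports suffice to attain the best round complexity available to any frozen-weight protocol. Freezing itself costs $\Theta(\epsilon^{-3/2})$ rounds. The improvement over $\epsilon^{-2}$ requires $\delta\ll L$, as it does for a single objective.

We have not optimized the dependence on $\rho$, and the lower bounds use large dimension. C-FedHV needs one client that retains state. Its sampled cohorts grow as $\epsilon$ decreases, so the optimal rate for small fixed cohorts remains open.

## Appendix A: Full Theoretical Development

Throughout, $L=1$ and $\epsilon\le1$. The trace norm is denoted by $\|\cdot\|_*$. We repeatedly use the standard fact that a nonnegative $\beta$-smooth function $f$ satisfies

$$
\|\nabla f\|^2\le2\beta f.\tag{2}
$$

It follows by applying the descent lemma to a gradient step of size $1/\beta$.

### A.1 Weight feedback and trace-norm tracking

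In Sections A.1 and A.2, constants $C$ depend only on $\rho$. In particular, they do not depend on $c$. Define

$$
S(x)=\frac1m\sum_{i=1}^m\frac{\nabla f_i(x)\nabla f_i(x)^\top}{s_i(x)^2}.
$$

**Lemma A.1 (Weight feedback).** *If $x\in\mathcal D$ and $\|u\|\le\rho/4$, then all slacks at $x+u$ are at least $\rho/2$, and*

$$
\|S(x)\|_*\le C,\qquad \|S(x+u)-S(x)\|_*\le C\|u\|,\tag{3}
$$

$$
\Bigl\|\nabla\phi(x+u)-\sum_iv_i(x)\nabla f_i(x+u)-S(x)u\Bigr\|\le C\|u\|^2.\tag{4}
$$

*Proof.* By (2) and smoothness,

$$f_i(x+u)\le f_i(x)+\sqrt2\rho/4+\rho^2/32\le f_i(x)+\rho/2 .$$

Hence $s_i\ge\rho/2$ and $\|\nabla f_i\|\le\sqrt2$ on the ball of radius $\rho/4$ around $x$.

On this ball, $a_i=\nabla f_i/s_i$ is bounded by $C$ and is $C$-Lipschitz. Since $S=m^{-1}\sum_i a_ia_i^\top$, the inequality

$$\|aa^\top-a'a'^\top\|_*\le(\|a\|+\|a'\|)\|a-a'\|$$

gives (3). The gradient $\nabla f_i/s_i^2$ of $1/s_i$ is also $C$-Lipschitz there. Thus

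$$
\Bigl|v_i(x+u)-v_i(x)-\frac{\langle\nabla f_i(x),u\rangle}{ms_i(x)^2}\Bigr|\le\frac{C\|u\|^2}{m}.
$$

Multiply the expression inside the absolute value by $\nabla f_i(x+u)$ and sum over $i$. Using $\|\nabla f_i(x+u)-\nabla f_i(x)\|\le\|u\|$ gives (4). ∎

**Lemma A.2 (Two probes reduce the trace norm).** *Let $E=S-\widehat S$ be symmetric. Suppose each probe $\mathsf y(q')$ used in (1) is within $\xi$ of $Eq'$. Then the error $E^+$ after the update satisfies*

$$
\|E^+\|_*\le\|E\|_*-\|\mathsf y(q)\|+7\xi .
$$

*Proof.* Let $\Pi=QQ^\top$ and $\Pi_\perp=I-\Pi$, and write $Y=EQ+\Xi$. The increment in (1) is linear in $Y$. At $Y=EQ$ it equals

$$E\Pi+\Pi E-\Pi E\Pi=E-\Pi_\perp E\Pi_\perp .$$

The contribution of $\Xi$ has trace norm at most $3\|\Xi\|_*\le6\xi$. Hence $\|E^+\|_*\le\|\Pi_\perp E\Pi_\perp\|_*+6\xi$.

The matrix $O=2\Pi-I$ is orthogonal, and $\Pi E\Pi+\Pi_\perp E\Pi_\perp=\frac12(E+OEO)$. The left side is block diagonal, so

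$$
\|\Pi E\Pi\|_*+\|\Pi_\perp E\Pi_\perp\|_*\le\|E\|_* .
$$

Finally, $\Pi$ fixes both $q$ and $\mathsf y(q)$. Therefore $\|\Pi E\Pi\|_*\ge\|\Pi Eq\|\ge\|\mathsf y(q)\|-\xi$. ∎

### A.2 Proofs of Theorem 4.1(a) and Corollary 4.2

The parameter choices give $h^2\le4c^2\epsilon$ and $\delta h\le3c\epsilon$. For small $c$, they also give $h\le\rho/4$. We maintain $x\in\mathcal D$ by induction. Every query lies within $h$ of the current $x$, so Lemma A.1 gives the claimed slack bound.

**Accuracy of the probes.** The map $f\mapsto1/\max\{1-f,\rho/2\}$ is $4/\rho^2$-Lipschitz. Consequently,

$$\|\widehat v-v(x)\|_1\le Cc\epsilon,\qquad \|\widehat v\|_1\le2/\rho ,$$

and the same bounds hold for the weights formed at a probe point. Each $\mathsf g(y)$ is therefore within $Cc\epsilon$ of $\nabla R(y)$.

Write $\Delta G=G(x+u)-G(x)$ for a function $G$. The vector $\Delta\nabla R-S(x)u$ equals the vector in (4) plus

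$$
\sum_i\bigl(v_i(x)-\widehat v_i\bigr)\,\Delta\nabla f_i+\sum_i\widehat v_i\,\Delta\nabla\bigl(f_i-f_i^{(1)}\bigr).
$$

For $\|u\|\le h$, its norm is thus at most $C(h^2+c\epsilon h+\delta h)\le Cc\epsilon$. Put $E=S(x)-\widehat S$. For small $c$, all $\|u\|\le h$ and all probed unit vectors $q$ satisfy

$$
\|\nabla R(x+u)-b-S(x)u\|\le\frac{\epsilon}{200},
\qquad
\|\mathsf y(q)-Eq\|\le\frac{\lambda}{200}.\tag{5}
$$

**Rejections.** An epoch starts with $\|E\|_*\le C$. By (3), each of its at most $\lceil1/h\rceil$ moves increases this norm by at most $Ch$. The initial norm and all increases therefore sum to at most a constant $C_*$.

By (5) and Lemma A.2, each rejection decreases the norm by at least $\lambda/10-7\lambda/200\ge\lambda/20$. The number of rejections in an epoch is at most

$$
\frac{20C_*}{\lambda}=20C_*cK_\star=\frac{20C_*h^2}{\epsilon h}\le\frac{80C_*c^2}{h}\le\frac1{2h}.\tag{6}
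$$

At least half the iterations of every complete epoch are thus accepted. Equation (6) also gives the rank bound in Section 3.3. Moreover, $\|\widehat S\|\le\|S(x)\|_*+C_*\le C$, so $M$ is $C$-smooth.

**Acceptances.** At an acceptance, (5) gives $\|Eq\|\le0.105\lambda$. For every $u'$ on the segment $[0,u]$,

$$
\|\nabla\phi(x+u')-\nabla M(u')\|
=\|\nabla R(x+u')-b-\widehat Su'\|
\le\frac{\epsilon}{200}+0.105\lambda h\le\frac\epsilon8.\tag{7}
$$

If local training stopped early, then $\|\nabla M(u)\|\le\epsilon/2+Cc\epsilon$. By (7), the output is $\epsilon$-stationary.

Otherwise, each local step decreased $M$ by at least

$$\gamma(\epsilon/2-Cc\epsilon)-C\gamma^2\ge\gamma\epsilon/4 .$$

Hence $M(u)\le M(0)-\epsilon h/4$. Integrating (7) along the segment gives

$$
\phi(x+u)\le\phi(x)-\epsilon h/8 .
$$

In particular, $x+u\in\mathcal D$.

**Counting rounds.** On $\mathcal D$ we have $0\le\phi\le\log(1/\rho)$, so there are at most $8\log(1/\rho)/(\epsilon h)$ moves. By (6), the number of iterations is at most twice this quantity plus $\lceil1/h\rceil$. The number of rounds is therefore at most

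$$
\frac{C}{\epsilon h}=\frac{C}{cK_\star\epsilon^2}\le\frac{C}{c\,\epsilon^2}\Bigl(\frac1K+\delta+\sqrt\epsilon\Bigr).
$$

This proves Theorem 4.1(a). ∎

For Corollary 4.2, each iteration uses $O(K_\star)$ estimates, giving $O_\rho(\epsilon^{-2})$ in total. For i.i.d. Euclidean vectors of total variance $\varsigma^2$, the geometric median of group means has error at most $\eta$ with probability at least $1-p'$, using $O((1+\varsigma^2/\eta^2)\log(2/p'))$ samples (Minsker, 2015). Apply this to weighted gradients, whose variance is at most $\sigma^2\|w\|_1^2$. Apply it also to loss vectors in the norm $\|\cdot\|/\sqrt m$, which dominates the mean absolute error. A union bound completes the proof. ∎

### A.3 A chain of hidden directions

From now on, all constants are absolute. Fix smooth functions $\chi,\psi:[0,\infty)\to[0,1]$ such that:

- $\chi=1$ on $[0,0.1]$ and $\chi=0$ on $[0.2,\infty)$.
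- $\psi$ is nondecreasing, vanishes near $0$, equals $1$ on $[0.3,\infty)$, and has $\psi'\ge1$ on $[0.1,0.2]$.

Let $\pi(y)=\kappa(\|y\|)\,y/\|y\|$, where $\kappa$ is smooth, $\kappa(r)=r$ on $[0,2]$, $0\le\kappa'\le1$, and $\kappa$ is constant on $[3,\infty)$. Then $\pi$ is $1$-Lipschitz, $\|\pi\|\le3$, and its second derivative is bounded independently of the dimension.

The variables are $t\in\mathbb R$ and $y=(y_1,\dots,y_n)\in(\mathbb R^D)^n$. Stage $j$ has a hidden orthonormal pair $(e_j,g_j)$ in $\mathbb R^D$. Put

$$
r_j=\|y_j-e_j\|,\qquad \alpha_j=\chi(r_j),\qquad
\omega_j=\alpha_1\cdots\alpha_{j-1}(1-\alpha_j),\qquad t_j=10(-1)^j .
$$

A point **hits** stage $j$ if $r_j\le0.3$. This implies $\langle e_j,y_j\rangle>0.9\|y_j\|$.

**Lemma A.3 (Gated sums).** *Suppose the functions $\zeta_j:\mathbb R^D\to\mathbb R$ have values, gradients, and Hessians bounded by $1$. Then $H=\sum_j\omega_j\zeta_j(y_j)$ has value, gradient, and Hessian bounded by an absolute constant.*

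*Proof.* Consider independent trials with success probabilities $\alpha_j$. Then $\omega_j$ is the probability that $j$ is the first failure, so $\sum_j\omega_j\le1$ and $|H|\le1$. Applying (2) to $1-\alpha_j$ gives $\|\nabla\alpha_j\|^2\le C(1-\alpha_j)$.

Let $H_{j+1}$ be the analogous sum for stages $j+1,\dots,n$. Then

$$
\nabla_jH=\alpha_1\cdots\alpha_{j-1}G_j,\qquad
G_j=(1-\alpha_j)\nabla\zeta_j+(H_{j+1}-\zeta_j)\nabla\alpha_j .
$$

The vector $G_j$ depends only on blocks $j,\dots,n$, and $\|G_j\|^2\le C(1-\alpha_j)$. Hence $\|\nabla H\|^2\le C\sum_j\omega_j\le C$.

Each diagonal block of the Hessian has bounded operator norm. For $i<j$, block $(i,j)$ equals $\nabla\alpha_i\,G_j^\top\prod_{l<j,\,l\ne i}\alpha_l$. Its squared Frobenius norm is at most $C$ times the probability that $i$ and $j$ are the first two failures. These probabilities sum to at most $1$. ∎

For a constant $\beta$ to be chosen, define

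$$
X=\sum_j\omega_j\langle e_j+t_jg_j,\pi(y_j)\rangle,\qquad
Y=\sum_j\omega_j\langle g_j,\pi(y_j)\rangle,\qquad
Z=\sum_j\omega_jt_j,
$$

$$
V=\sum_j\Bigl(\tfrac12\|y_j\|^2+\beta\psi(r_j)\Bigr),\qquad
U=V+100\sqrt{1+(t-Z)^2},
$$

$$
W=U-X+tY,\qquad W_0=V-\sum_j\omega_j\langle e_j,\pi(y_j)\rangle .
$$

We have $|X|\le31$, $|Y|\le3$, and $|Z|\le10$. By Lemma A.3, these three functions have bounded gradients and Hessians. Consequently, $U$ and $W_0$ have bounded Hessians.

**Lemma A.4 (No early stationary point).** *Fix a sufficiently large absolute constant $\beta$. If $|t|\le11$ and $\|\nabla W\|\le0.1$, then every stage is hit. The same conclusion holds if $\|\nabla W_0\|\le0.1$.*

*Proof.* Suppose $r_j\in[0.1,0.2]$. The term $\beta\psi(r_j)$ contributes a vector of norm at least $\beta$ to $\nabla_jW$. All other contributions are bounded by a constant independent of $\beta$. This case is therefore impossible for large $\beta$, and every $\alpha_j$ is locally constant with value $0$ or $1$.

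Suppose some $r_j$ exceeds $0.2$, and take the first such $j$. Near the given point,

$$
W=V+100\sqrt{1+(t-t_j)^2}-\langle e_j-(t-t_j)g_j,\pi(y_j)\rangle .
$$

The bounds $|\partial_tW|\le0.1$ and $\|\pi\|\le3$ give $|t-t_j|\le0.04$. If $\|y_j\|\le2$, then

$$
\nabla_jW=\Bigl(1+\frac{\beta\psi'(r_j)}{r_j}\Bigr)(y_j-e_j)+(t-t_j)g_j
$$

has norm at least $0.16$. If $\|y_j\|>2$, then $\psi'(r_j)=0$ and $\|\nabla_jW\|\ge2-1.04$. Both cases are contradictions. The proof for $W_0$ is the same with the terms involving $t$ and $g_j$ removed. ∎

### A.4 Hard instances

All instances start at the origin.

**Instance I: frozen weights.** Let $\mu>0$ be sufficiently small, and set $n=\lfloor\mu^{-3}/(20\beta)\rfloor$. The clients are identical. Define two losses $f_\pm=1-s_\pm$ by

$$
s_\pm=\tfrac13e^{-\mu^3U}(A\pm B),\qquad
A=\sqrt{1+\sin^2(\mu t)}+\mu^3X,\qquad
B=\sin(\mu t)+\mu^2Y .
$$

For small $\mu$, we have $A\pm B\in[0.4,2.5]$, so $f_\pm\in(0,1)$.

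*Smoothness.* The function $\mu^3U$ is nonnegative and $C\mu^3$-smooth. By (2), $e^{-\mu^3U}$ has gradient $O(\mu^{3/2})$ and Hessian $O(\mu^3)$. The functions $A\pm B$ have gradients $O(\mu)$ and Hessians $O(\mu^2)$. Thus $\|\nabla^2f_\pm\|\le C_1\mu^2$, and the losses are $1$-smooth in the variable $\theta=\sqrt{C_1}\,\mu\,(t,y)$.

*Slacks.* We have $\phi=\log3+\mu^3U-\frac12\log(A^2-B^2)$, where

$$
A^2-B^2=1+2\mu^3X\sqrt{1+\sin^2(\mu t)}-2\mu^2Y\sin(\mu t)+\mu^6X^2-\mu^4Y^2.\tag{8}
$$

This is $1+O(\mu^2)$ everywhere. Also, $\mu^3U(0)\le0.1$. It follows that $\mu^3U\le0.2$ on $\mathcal D$, and hence $s_\pm\ge0.4e^{-0.2}/3>0.1$ there.

*Stationary points.* By (8), $|\partial_t\frac12\log(A^2-B^2)|\le7\mu^3$ everywhere. If $|t|>11$, then $|\partial_tU|\ge100/\sqrt2$, so $|\partial_t\phi|\ge\mu^3$.

If $|t|\le11$, then (8) equals $1+2\mu^3(X-tY)$ up to a remainder whose value and gradient are $O(\mu^4)$. Therefore

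$$\nabla_{(t,y)}\phi=\mu^3\nabla W+O(\mu^4).$$

By Lemma A.4, $\|\nabla_\theta\phi\|\ge\mu^2/(20\sqrt{C_1})$ unless stage $n$ is hit.

For general $m$, use $\lfloor m/2\rfloor$ copies of each loss and add a zero loss if $m$ is odd. This multiplies $\phi$ by a factor in $[2/3,1]$. Take $\mu$ to be a large constant times $\sqrt\epsilon$. Then every $\epsilon$-stationary point hits stage $n$, and $n\asymp\epsilon^{-3/2}$.

**Instance II: client drift.** For $k\in\{1,2\}$ and $a>0$, let

$$
F^{(k)}=a\Bigl(V+6-2\sum_{j\equiv k\ (\mathrm{mod}\ 2)}\omega_j\langle e_j,\pi(y_j)\rangle\Bigr).
$$

These functions are nonnegative, have Hessians bounded by $C_2a$, and average to $F=a(W_0+6)$. In the variable $\theta=\sqrt{C_2a/\nu}\,y$, both $F^{(k)}$ and $F^{(k)}-F$ are $\nu$-smooth. By Lemma A.4,

$$
\|\nabla_\theta F\|>0.1\sqrt{a\nu/C_2}\quad\text{unless stage }n\text{ is hit}.\tag{9}
$$

Give every task of client $k$ the loss $F^{(k)}$. Set $\nu=\delta/2$ and $a=100C_2\epsilon^2/\nu$. Choose the largest $n$ for which $F(0)=a(n\beta+6)\le1/2$.

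The slacks on $\mathcal D$ are then at least $1/2$, and $\|\nabla\phi\|\ge\|\nabla F\|$ wherever the slacks are positive. Every $\epsilon$-stationary point thus hits stage $n$, and $n\asymp\delta/\epsilon^2$.

**Instance III: local computation.** Use the same construction with $\nu=1$, but give both clients the loss $F$. Then $n\asymp\epsilon^{-2}$.

Instances II and III are needed only when the corresponding term of $T_\star$ exceeds a large constant. Otherwise that term is $O(\epsilon^{-3/2})$.

### A.5 Proof of Theorem 4.1(b)

We first record an elementary fact. Let $\xi$ be uniform on the unit sphere of a $D'$-dimensional subspace. Choose $J\le D'$ vectors $y^1,\dots,y^J$, each as a function of the inner products of the earlier ones with $\xi$. Then

$$
\mathbb P\bigl(\exists l:\ |\langle\xi,y^l\rangle|>0.8\|y^l\|\bigr)\le2J/D'.\tag{10}
$$

To see this, project the vectors onto the subspace and orthonormalize them in order, padding if necessary. By rotational invariance, the resulting inner products have the law of the first $J$ coordinates of a uniform unit vector. Their expected sum of squares is $J/D'$, and Markov's inequality gives (10).

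Draw the pairs $(e_j,g_j)$ independently and uniformly, and condition on the protocol's random seed.

**A simulated run.** The *level-$j$ truncation* of an instance replaces $\alpha_i$ by $0$ and $\psi(r_i)$ by $1$ for all $i\ge j$. It depends only on pairs $1,\dots,j$. It agrees with the true instance near every point that hits no stage $i\ge j$.

We assign a level to each query, including Jacobian queries, and answer it from that truncation. Call the simulated run *bad* if a level-$j$ query hits some stage $i\ge j$, or if the output hits stage $n$. By induction on the queries, a run that is not bad coincides with the true run, and its output is not $\epsilon$-stationary. It remains to choose levels that make bad runs unlikely. Let $T$ be the number of rounds.

**Instance I.** Suppose $2T<n$. For a trajectory, let $w_\pm$ be its total weights on the copies of $f_\pm$, and put $p=w_++w_-$ and $q=w_+-w_-$. Up to a constant, its weighted loss is $-\frac13e^{-\mu^3U}(pA+qB)$. In the level-$j$ truncation, this entire function depends on pair $j$ only through the vector

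$$
p\mu\,e_j+(p\mu t_j+q)\,g_j .\tag{11}
$$

The coefficients of $g_j$ for two consecutive stages differ by $20\mu|p|$. In round $\tau$, we can therefore choose $j\in\{2\tau-1,2\tau\}$ with

$$
|p\mu t_j+q|\ge10\mu|p| .
$$

Assign this level to all queries of the trajectory. By induction, the history after round $\tau$ depends only on pairs $1,\dots,2\tau$.

Fix a trajectory of level $j$. Its query points are independent of each pair $i>j$. By (10), it hits any one such stage with probability at most $2(K+1)/D$.

For stage $j$ itself, let $z$ be the normalization of (11), taking $z=g_j$ if (11) vanishes. Then $|\langle z,e_j\rangle|\le0.1$. Let $(z,\xi)$ be the corresponding rotation of $(e_j,g_j)$ within its plane. Conditional on the earlier pairs and on $z$, the vector $\xi$ is uniform on the unit sphere of $z^\perp$.

Under this conditioning, the weighted gradients are known functions of the query point. Since $\pi$ is radial, the individual losses depend on $\xi$ only through $\langle\xi,y_j\rangle$. The Jacobian arrives only after all $K+1$ points have been chosen. Thus (10) applies to these points. A hit at stage $j$ requires $|\langle\xi,y_j\rangle|>0.8\|y_j\|$, so its probability is at most $2(K+1)/(D-1)$.

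Finally, the output is independent of pair $n$. A union bound shows that the run is bad with probability $O((T+1)P(K+1)n/D)$.

**Instance II.** Suppose $2T<n$. In round $\tau$, give a trajectory on client $k$ the level $j\in\{2\tau-1,2\tau\}$ with $j\not\equiv k\pmod 2$. That client's truncation does not depend on pair $j$ at all. Its queries are independent of every pair $i\ge j$, and the same union bound applies.

**Instance III.** Suppose $(K+1)T<n$. Give the $l$-th query of each trajectory in round $\tau$ the level $(K+1)(\tau-1)+l$. A level-$j$ query point then depends only on pairs $i<j$, and the union bound applies again.

In all three cases, a sufficiently large $D$ makes the probability of a bad run less than $1/2$. Averaging gives a fixed choice of pairs on which the protocol succeeds with probability less than $1/2$. The three instances give the three terms of $T_\star$, and the largest term is at least $T_\star/3$. ∎

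### A.6 Proof of Proposition 4.3

Use $F^{(k)}$ and $F$ from Instance II with $\nu=1$, leaving $a$ and $n$ to be chosen. We have $W_0+6\le\frac12\|y\|^2+Cn$ and $\|\nabla W_0-y\|\le C\sqrt n$. Hence

$$
F\le C_3\bigl(na+\|\nabla_\theta F\|^2\bigr).\tag{12}
$$

Add a scalar variable $x$. Let $\ell(x)=1/(1+e^{-x})$, $x_*=(m-1)/16$, and $v=e^{-x_*}$. Define

$$
f_1^{(k)}(x,\theta)=\ell(x)+F^{(k)}(\theta),\qquad
f_i^{(k)}(x,\theta)=\ell(-x/x_*)\quad(i\ge2).
$$

Take $a=C_4\eta^2v^2$ for a large constant $C_4$, and $n=\lfloor v/a\rfloor$. For large $m$, the losses are nonnegative and $1$-smooth, and $F(0)\le(\beta+6)v\le0.1$. All initial slacks are therefore at least $0.4$.

Consider a point with positive slacks and $\|\nabla\Phi\|\le\eta\le1$. Here $s_1=\ell(-x)-F$, so $F<1$. Moreover,

$$
\partial_x\Phi=\frac{\ell(x)\ell(-x)}{s_1}-16\,\ell(-x/x_*),\qquad
\nabla_\theta\Phi=\frac{\nabla F}{s_1}.
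$$

If $x>x_*$, then $s_1\le v$. If $x\le x_*$, then $16\,\ell(-x/x_*)>4$. The bound on $\partial_x\Phi$ then gives $\ell(-x)\ge3s_1$, and so $F\ge2s_1$. In either case,

$$
\|\nabla F\|\le\eta s_1\le\eta(v+F).
$$

Substituting into (12) and using $v+F\le2$ gives $F\le C_3v+2C_3\eta^2(v+F)$. If $\eta^2\le1/(4C_3)$, then $F\le(2C_3+1)v$, and therefore

$$\|\nabla F\|\le(2C_3+2)\eta v .$$

For sufficiently large $C_4$, (9) now forces the point to hit stage $n$.

The added terms contain no hidden information, so the simulation for Instance II applies unchanged. Success with probability at least $1/2$ requires $2T\ge n$, and $n\asymp1/(\eta^2v)\asymp e^{m/16}/\eta^2$. ∎

## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- B. Askin, P. Sharma, G. Joshi, and C. Joe-Wong. Federated communication-efficient multi-objective optimization. *AISTATS*, 2025.
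- Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- A. Dehghanpour, S. M. Azimi-Abarghouyi, and C. G. Brinton. FedHV: Low-overhead hypervolume weighting for federated multi-objective optimization. arXiv:2609.32790, 2026.
- N. Doikov, E. M. Chayti, and M. Jaggi. Second-order optimization with lazy Hessians. *ICML*, 2023.
- R. Jiang, A. Mokhtari, and F. Patitucci. Improved complexity for smooth nonconvex optimization: A two-level online learning approach with quasi-Newton methods. *STOC*, 2025.
- S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.
- I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
- S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 2015.
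- C. S. Miranda and F. J. Von Zuben. Single-solution hypervolume maximization and its use for improving generalization of neural networks. arXiv preprint, 2016.
- A. Mokhtari and F. Patitucci. Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608, 2026.
- Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 2006.
- S. Pan, T. Zheng, and J. Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235, 2026.
- K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*, 2022.
- S. M. Robinson. A quadratically-convergent algorithm for general nonlinear programming problems. *Mathematical Programming*, 1972.
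- A. Rodomanov and Y. Nesterov. Greedy quasi-Newton methods with explicit superlinear convergence. *SIAM Journal on Optimization*, 2021.
- R. B. Schnabel. Quasi-Newton methods using multiple secant equations. Technical report, University of Colorado, 1983.
- H. Yang, Z. Liu, J. Liu, C. Dong, and M. Momma. Federated multi-objective learning. *NeurIPS*, 2023.
- Y. Zhao, C. You, M. N. Dao, and Z.-Y. Peng. A momentum-based variance-reduced algorithm for federated multiobjective optimization. arXiv:2608.22945, 2026.
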